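# The ln C Degrees-of-Freedom Cost of Splitting a Fully Loaded Array into C Semi-Online Access Points under Fast Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a cooperative multiple-input multiple-output (MIMO) downlink in which each access point (AP) knows its own channel immediately but learns the other channels after a backhaul delay. There are $K$ single-antenna users and $N\ge K$ transmit antennas, and the largest AP has $M\le K$ antennas. The APs share all messages, the users know the channel, and the fading is Rayleigh with a fixed correlation between slots of $L$ symbols. For $L\le M$ and any number of APs, we show that the sum degrees of freedom (DoF) equal $(1+o(1))K/\ln(K/M)$ as $K/M\to\infty$. The converse holds for all codes, including nonlinear codes that span many slots. The matching scheme uses timely channel state information (CSI) at only one AP. In this regime, dividing $K$ antennas equally among $C$ APs reduces the DoF by a factor asymptotic to $\ln C$. Semi-online precoders that treat interference as noise lose a factor of at least $C/2$. For linear codes, we also prove a converse for every $L$: the equally divided array loses a factor of at least $(\frac12-o(1))\ln C$, however long the slots are.**

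***Index Terms*—Cooperative MIMO, semi-online precoding, CSI delay, degrees of freedom, interference alignment, converse.**

## I. Introduction

An array of $K$ antennas with timely channel state information (CSI) can serve $K$ users without interference. In a cooperative network, the antennas belong to several access points (APs) connected through a central controller (CC). Each AP measures its own channel, while the measurements of the other APs arrive late.

Wang, Dong, Liang, Boudreau, and Abou-Zeid [1] call this information structure *semi-online*. Their algorithm, Semi-Online Precoding with Information Parsing (SOPIP), combines delayed updates at the CC with timely updates at the APs. They evaluate it by dynamic regret and by user rate. Their regret bounds depend on the accumulated variation of the desired precoder, which grows linearly with time under stationary fading. These bounds therefore leave open how much rate any scheme could obtain from the same information.

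We address this question at high signal-to-noise ratio through the sum degrees of freedom (DoF). Let $M$ be the number of antennas of the largest AP. Timely local CSI alone gives $M$ DoF by zero forcing. Delayed global CSI alone gives about $K/\ln K$ DoF by the Maddah-Ali–Tse (MAT) scheme [2]. We know of no published upper bound below $K$ that covers all codes using both kinds of CSI.

There are three obstacles to such a bound. First, converses for delayed CSI rely on the users being statistically indistinguishable to the transmitter, whereas here every current channel coefficient is known to some AP. Second, the number of APs is unrestricted, so a loss per AP cannot be tolerated in the proof. Third, the signals may depend nonlinearly on the messages and discontinuously on the CSI.

Our contributions, for Rayleigh fading with $N\ge K\ge M$ and slots of $L$ symbols, are the following.

- We construct a linear scheme with at least $K/(\ln(K/M)+3)$ DoF. It stops the MAT scheme after about $K/M$ phases and lets one AP deliver the remaining symbols by interference alignment.
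- We prove that every code satisfies $K/\mathrm{DoF}\ge\ln x-2\ln\ln x-2$ whenever $x=K/(M+L)\ge8$. For $L\le M$, the scheme is therefore asymptotically optimal as $K/M\to\infty$. To first order, timely CSI at all APs is then worth no more than timely CSI at the largest one.
- For linear codes, we prove the same bound with $x=K/\lceil2\sqrt{MN}\rceil$ for every $L$. A linear code thus needs $\Omega((K/M)^2)$ APs to keep a fixed fraction of $K$ DoF.

As a benchmark, we also show that precoders that treat interference as noise, including SOPIP, have at most $M+1$ DoF in this model.

*Organization:* Section II reviews related work, and Section III states the problem. Section IV presents the scheme. Section V proves the converse for all codes, and Section VI treats linear codes with long slots. Section VII concludes.

*Notations:* We write $[m]=\{1,\dots,m\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The rows of $\mathbf A$ indexed by $\mathcal S$ form $\mathbf A_{\mathcal S}$, and $\mathbf A_{s:t}=(\mathbf A_s,\dots,\mathbf A_t)$. Mutual information is $I$, and differential entropy is $h$. Logarithms are natural, and all functions are measurable.

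## II. Related Work

### A. Semi-Online Cooperative Precoding

Precoding from local CSI was studied in [3]. Timely local CSI was combined with delayed global CSI through online gradient descent in [1] and through team mean-square error minimization in [4]. These works design a linear precoder for each slot and treat interference as noise. In contrast, we optimize over all codes.

### B. Delayed and Distributed CSI

With only delayed CSI and independent fading from symbol to symbol, the sum DoF are $K/\sum_{i=1}^K i^{-1}$ [2]. The DoF region of a two-cell network with backhaul delay was found in [5], where each transmitter has fresher knowledge of the entire channel vector of its own user. In [6], the transmitters hold different estimates of the global channel. In [7], some transmit antennas have global CSI. In our model, an AP has timely knowledge of its own outgoing links only.

### C. Alignment and Converse Techniques

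Both components of our scheme are known. The first phases are those of [2]. The last phase adapts monomial alignment [8], as used for compound broadcast channels in [9], [10]. Our contribution on this side is their combination and its asymptotic optimality.

Our converses use nested sets of receivers as in [2], but need new inequalities to compare those sets. For arbitrary codes, we examine pairs of inputs that look alike at some receivers. This idea underlies the aligned image sets method [11], which assumes that the transmitter lacks the exact channel. For linear codes, we use a rank formulation similar to [12] and a rank perturbation argument that goes back to Flanders [13].

## III. System Model and Problem Formulation

### A. Cooperative MIMO Network Model

There are $C$ APs and $K$ single-antenna users. AP $c$ has $N^c$ antennas. Let $N=\sum_cN^c$ and $M=\max_cN^c$, and assume $M\le K\le N$. The channel $\mathbf H_t=[\mathbf H_t^1,\dots,\mathbf H_t^C]\in\mathbb C^{K\times N}$ is constant over the $L$ symbols of slot $t$. AP $c$ sends $\mathbf X_t^c\in\mathbb C^{N^c\times L}$, and user $k$ receives row $k$ of

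$$\mathbf Y_t=\sum_{c=1}^C\mathbf H_t^c\mathbf X_t^c+\mathbf Z_t. \tag{1}$$

The channel follows the Gauss–Markov model

$$\mathbf H_t=\alpha\mathbf H_{t-1}+\sqrt{1-\alpha^2}\,\mathbf G_t. \tag{2}$$

All entries of $\mathbf H_0$, $\mathbf G_t$, and $\mathbf Z_t$ are independent $\mathcal{CN}(0,1)$ variables. The correlation $\alpha\in[0,1)$ does not depend on the transmit power. For $L=1$, this is the fading model simulated in [1] with equal large-scale gains.

### B. Semi-Online Codes

The messages $W=(W_1,\dots,W_K)$ are uniform and independent of each other, the channel, and the noise. With backhaul delay $\tau\ge1$, a code over $T$ slots consists of arbitrary encoders

$$\mathbf X_t^c=\phi_t^c\big(W,\mathbf H_{0:t-\tau},\mathbf H^c_{0:t}\big),\qquad \sum_{t=1}^T\mathbb E\|\mathbf X_t^c\|_F^2\le TLP. \tag{3}$$

Anything the CC computes from delayed CSI is covered by (3). User $k$ decodes $W_k$ from its received signals and $\mathbf H_{0:T}$. If $R_\Sigma(P)$ is the sum capacity per symbol, the sum DoF are

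$$D=\limsup_{P\to\infty}\frac{R_\Sigma(P)}{\ln P}.$$

In a *linear code*, user $k$ requests a vector $\mathbf u_k\in\mathbb C^{b_k}$. Each $\mathbf X_t^c$ is linear in $\mathbf u=(\mathbf u_1,\dots,\mathbf u_K)$, with coefficients that are arbitrary functions of the CSI in (3). The noiseless signals of user $k$ must determine $\mathbf u_k$ almost surely. Let $D_{\rm lin}$ be the supremum of $\sum_kb_k/(TL)$ over linear codes.

In both definitions, time sharing over all relabelings of the users equalizes the rates without changing their sum.

## IV. Semi-Online Coding with One Timely AP

We describe a linear code for $L=1$. For larger $L$, we run $L$ copies in parallel. Following [2], a symbol has *order* $i$ if it is requested by all users in some set of size $i$. The scheme starts with $b$ symbols per user and has a parameter $j\in[K]$.

### A. Phases Using Delayed Global CSI

Phases $i=1,\dots,j-1$ are those of the MAT scheme. Phase $i$ runs in rounds, and a round has one slot for each set $\mathcal A$ of $i$ users. In that slot, $K-i+1$ antennas each send a new symbol requested by $\mathcal A$. Let $\ell_{\mathcal A,k}$ be the noiseless signal at user $k$. Almost surely, a user in $\mathcal A$ can solve for these symbols once it also has $\ell_{\mathcal A,l}$ for all $l\notin\mathcal A$.

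For each set $\mathcal B=\{k_0,\dots,k_i\}$, put $e_s=\ell_{\mathcal B\setminus\{k_s\},k_s}$. The $i$ differences $e_s-e_0$ become symbols of order $i+1$ requested by $\mathcal B$. Each user in $\mathcal B$ has observed one $e_s$, so the differences give it all the others. Delivering the new symbols therefore delivers the old ones. All APs can compute the new symbols $\tau$ slots after the phase ends.

### B. Phase Using Timely Local CSI

In phase $j$, only an AP with $M$ antennas transmits. It serves all sets of $j$ users simultaneously.

**Lemma 1.** Let $\omega=M(K-j)$, and let $r\ge1$ be an integer. Using its timely local CSI, an AP with $M$ antennas can almost surely deliver $Mr^\omega$ separate symbols to each set of $j$ users in

$$T_r=\binom{K-1}{j-1}Mr^\omega+\binom{K-1}{j}(r+1)^\omega$$

noiseless slots. Its signals are linear in the symbols, with coefficients polynomial in the CSI.

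*Proof:* See Appendix A.

### C. Performance Analysis

**Theorem 1.** For every $L$ and every $j\in[K]$, both $K/D$ and $K/D_{\rm lin}$ are at most

$$\sum_{i=1}^{j-1}\frac1i+\frac{K-j+1}{K}\Big(1+\frac{K-j}{jM}\Big). \tag{4}$$

In particular, both are at most $\ln(K/M)+3$.

*Proof:* Let $q_i$ be the total number of symbols of order $i$, so that $q_1=Kb$. A round of phase $i$ consumes $(K-i+1)\binom Ki$ symbols and creates $i\binom K{i+1}$ symbols. By induction, $q_i=b(K-i+1)/i$, and phase $i<j$ takes $b/i$ slots. By Lemma 1, the last phase takes

$$\frac{q_jT_r}{\binom KjMr^\omega}=q_j\Big(\frac jK+\frac{K-j}{KM}(1+1/r)^\omega\Big)$$

slots. Waiting between phases takes at most $j\tau$ slots. Divide the total time by $b$, let $b\to\infty$ through values for which all counts are integers, and then let $r\to\infty$. This gives (4) for $D_{\rm lin}$.

For $D$, fix one such code. Its coefficients are polynomials in Gaussian variables, so symbols of power $P/\beta$ satisfy (3) for some constant $\beta$. The linear decoder of user $k$ outputs $\mathbf u_k+\mathbf A_k\mathbf z_k$, where $\mathbf z_k$ is its noise and $\mathbf A_k$ depends only on the channel. Repeating the code creates an ergodic channel whose state is known to the receiver. For every $a>0$, an outer Gaussian code achieves

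$$bL\Pr(\|\mathbf A_k\|\le a)\ln\big(1+P/(\beta a^2)\big)$$

nats per repetition. Letting $P\to\infty$ and then $a\to\infty$ gives (4) for $D$.

Finally, take $j=\lceil K/M\rceil$. The sum in (4) is at most $1+\ln(K/M)$, and the other term is at most $2$. ■

## V. Performance Limit for Arbitrary Codes

### A. Inequalities for One Slot

In this subsection, $\mathbf H\in\mathbb C^{K\times N}$ has independent circular Gaussian entries with arbitrary means and common variance $\sigma^2>0$. This is the law of $\mathbf H_t$ given the past. Put $\gamma=1+\|\mathbf H\|^2$.

The first lemma shows that locally chosen signals cannot be hidden from $M+L$ users, however many APs take part.

**Lemma 2.** Let $\mathcal S\subseteq[K]$ have size $m\ge M+L$. Let $\mathbf V\in\mathbb C^{N\times L}$ consist of blocks $\mathbf V^c$, each a function of $\mathbf H^c$ alone. There is a function $\Delta$ of $\mathbf H$ such that, almost surely, $0<\Delta\le\gamma^N$ and

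$$\det(\mathbf I+\mathbf V^H\mathbf V)\le\frac{(2\gamma)^N}{\Delta}\det(\mathbf I+\mathbf V^H\mathbf H_{\mathcal S}^H\mathbf H_{\mathcal S}\mathbf V). \tag{5}$$

Moreover, $\mathbb E\,\Delta^{-\kappa}\le\beta_1$ for $0<\kappa<m-M-L+1$, where $\beta_1$ depends only on the dimensions, $\sigma$, and $\kappa$.

*Proof:* See Appendix B.

We use Lemma 2 to limit what additional users can learn.

**Lemma 3.** Let $U$ take finitely many values and be independent of $\mathbf H$. Let each $\mathbf X^c\in\mathbb C^{N^c\times L}$ be a function of $(U,\mathbf H^c)$, and let $\mathbf Y=\mathbf H\mathbf X+\mathbf Z$ with independent standard Gaussian noise. Put $B=M+L$. For disjoint user sets $\mathcal S,\mathcal S'$ of sizes $m>B$ and $m'\ge1$,

$$I(U;\mathbf Y_{\mathcal S'}|\mathbf Y_{\mathcal S},\mathbf H)\le\frac{m'+B}{m-B}\,I(U;\mathbf Y_{\mathcal S}|\mathbf H)+\beta_2(1+\mathbb E\ln\gamma), \tag{6}$$

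where $\beta_2$ depends only on the dimensions and $\sigma$.

*Proof:* See Appendix C.

**Remark 1.** If the users were exchangeable and the APs had no current CSI, (6) would hold with factor $m'/m$. Lemma 3 says that the local CSI of all APs together shifts each size by at most $M+L$. The number of APs affects only the additive term, which does not grow with $P$.

### B. Converse

The next lemma turns such comparisons into a DoF bound. Define

$$\Lambda(x)=\ln x-2\ln\ln x-2.$$

**Lemma 4.** Let $B$ be a positive integer with $K\ge8B$. Suppose $d>0$ and $f_1,\dots,f_K\ge0$ satisfy

$$md+f_m\le m,\qquad 1\le m\le K, \tag{7}$$

$$(n-m)d+f_n\le\frac{n}{m-B}f_m,\qquad B<m<n\le K. \tag{8}$$

Then $1/d\ge\Lambda(K/B)$.

*Proof:* See Appendix D.

**Theorem 2.** If $K\ge8(M+L)$, then for any number of APs, any $\tau\ge1$, and any fixed $\alpha\in[0,1)$,

$$\frac KD\ge\Lambda\Big(\frac K{M+L}\Big).$$

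*Proof:* Fix $P\ge2$, and consider codes with rate $R$ per user and vanishing error probability. For $0\le m\le n\le K$, define

$$F(n|m)=I\big(W;\mathbf Y_{[n],1:T}\,\big|\,W_{[m]},\mathbf H_{0:T}\big).$$

Users $m+1,\dots,n$ decode their messages. Fano's inequality and the chain rule give

$$(n-m)TLR\le F(n|m)-F(n|n)+o(T). \tag{9}$$

For a transmitted column $\mathbf x$ of $\mathbf X_t$, each received symbol has conditional power at most $(1+\|\mathbf H_t\|^2)(1+\mathbb E[\|\mathbf x\|^2|\mathbf H_{0:T}])$. The Gaussian entropy bound and Jensen's inequality therefore give

$$F(m|m)\le F(m|0)\le mTL\ln P+O(T). \tag{10}$$

Here and below, the constant in $O(T)$ is independent of $P$ and of the code.

Now let $B=M+L<m<n$, and put $\mathcal C_t=(W_{[m]},\mathbf Y_{[n],1:t-1},\mathbf H_{0:t-1})$. The innovation $\mathbf G_t$ is independent of $(W,\mathcal C_t)$. Given $\mathcal C_t$, each $\mathbf X_t^c$ is a function of $(W,\mathbf H_t^c)$ because $\tau\ge1$. Lemma 3 thus applies conditionally on $\mathcal C_t$, with $U=W$ and $\sigma^2=1-\alpha^2$. We have

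$$\begin{aligned}
F(n|m)&\overset{(a)}=\sum_{t=1}^TI(W;\mathbf Y_{[n],t}|\mathcal C_t,\mathbf H_t)\\
&\overset{(b)}\le\frac n{m-B}\sum_{t=1}^T\big(h(\mathbf Y_{[m],t}|\mathcal C_t,\mathbf H_t)-h(\mathbf Z_{[m],t})\big)+O(T)\\
&\overset{(c)}\le\frac n{m-B}F(m|m)+O(T).
\end{aligned} \tag{11}$$

Step $(a)$ holds because later channels are independent of $(W,\mathbf Y_{1:t})$ given $\mathbf H_{0:t}$. Step $(b)$ uses (6) with $\mathcal S=[m]$ and $\mathcal S'=[n]\setminus[m]$, together with stationarity of $\mathbf H_t$. Step $(c)$ removes the past signals of users $m+1,\dots,n$ from the conditioning and then applies $(a)$ with $n=m$.

Divide (9)–(11) by $TL\ln P$. Take convergent subsequences, first as $T\to\infty$ and then as $P\to\infty$ with $R/\ln P\to D/K$. Let $f_m$ be the limit of $F(m|m)/(TL\ln P)$. Then (7) and (8) hold with $d=D/K$, and Lemma 4 completes the proof. ■

Since $M+L\le2M$ when $L\le M$, Theorems 1 and 2 give our main result.

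**Corollary 1.** If $L\le M$ and $K\ge16M$, then

$$\ln\frac KM-2\ln\ln\frac KM-3\;\le\;\frac KD\;\le\;\ln\frac KM+3.$$

Hence $D=(1+o(1))K/\ln(K/M)$ as $K/M\to\infty$, uniformly over $L\le M$, the number of APs, $\tau$, and $\alpha$.

### C. Comparison with Semi-Online Precoding

In [1], AP $c$ uses a precoder $\mathbf V_t^c\in\mathbb C^{N^c\times K}$ that depends on the CSI in (3) and satisfies $\|\mathbf V_t^c\|_F^2\le P$. Let $\mathbf v_k$ be column $k$ of the joint precoder, and let $\mathbf h_k$ be row $k$ of $\mathbf H_t$. User $k$ is credited with rate $\ln(1+\mathrm{SINR}_k)$, where

$$\mathrm{SINR}_k=\frac{|\mathbf h_k\mathbf v_k|^2}{1+\sum_{l\ne k}|\mathbf h_k\mathbf v_l|^2}.$$

**Corollary 2.** Under (2), every such precoder has expected sum rate at most $(M+1)\ln P+O(1)$ as $P\to\infty$.

*Proof:* Every SINR is at most $\gamma CP$, which settles the case $K\le M+1$. Otherwise, condition on $\mathbf H_{0:t-1}$. Apply Lemma 2 with $L=1$ and $\kappa=1/2$ to every column $\mathbf v_l$ and every set of $M+1$ users. Let $A$ be the largest of the resulting factors $(2\gamma)^N/\Delta$. Then $A\ge1$ and $\mathbb E\ln A=O(1)$.

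Let $\mathbf v_l$ be a column of largest norm. By (5), every set of $M+1$ users other than $l$ contains a user $k$ with

$$1+|\mathbf h_k\mathbf v_l|^2\ge\frac{1+\|\mathbf v_l\|^2}{(M+1)A}.$$

This user has $\mathrm{SINR}_k\le(M+1)\gamma A$. At most $M+1$ users, counting $l$, can therefore exceed this bound. ■

**Remark 2.** For $L\le M$ and large $K/M$, the best code improves on this ceiling by a factor of order $(K/M)/\ln(K/M)$, and no code improves on it by more. The default simulation setting of [1] has $M=16$ and $K=15$, so it lies outside this regime.

## VI. Linear Codes with Long Slots

Theorem 2 gives no information once $L$ is comparable to $K$. For linear codes, we can remove the dependence on $L$ at the price of a dependence on $N$.

For random linear maps $\Phi,\Psi$ on a common space, write $\rho(\Phi)=\mathbb E\operatorname{rank}\Phi$ and $\rho(\Psi|\Phi)=\mathbb E\dim\Psi(\ker\Phi)$. The combined map satisfies $\rho(\Phi,\Psi)=\rho(\Phi)+\rho(\Psi|\Phi)$.

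**Lemma 5.** Let $\mathbf H$ have independent $\mathcal{CN}(0,1)$ entries, and let $\mathcal U$ be a fixed finite-dimensional space. Let each linear map $\mathbf X^c:\mathcal U\to\mathbb C^{N^c\times L}$ be a function of $\mathbf H^c$. Put $\bar{\mathbf Y}=\mathbf H\mathbf X$ and $B=\lceil2\sqrt{MN}\rceil$. For disjoint user sets $\mathcal S,\mathcal S'$ of sizes $m>B$ and $m'$,

$$\rho(\bar{\mathbf Y}_{\mathcal S'}|\bar{\mathbf Y}_{\mathcal S})\le\frac{m'+B}{m-B}\,\rho(\bar{\mathbf Y}_{\mathcal S}). \tag{12}$$

*Proof:* See Appendix E.

**Theorem 3.** Let $B=\lceil2\sqrt{MN}\rceil$. If $K\ge8B$, then $K/D_{\rm lin}\ge\Lambda(K/B)$ for every slot length $L$.

*Proof:* The law of $\mathbf H_{0:T}$ has a positive density for every $\alpha\in[0,1)$. Almost sure decodability therefore does not depend on $\alpha$, and we take $\alpha=0$.

Consider a linear code with $b$ symbols per user. Let $F(n|m)$ be the expected rank of the noiseless map $\bar{\mathbf Y}_{[n],1:T}$ on the subspace $\mathbf u_1=\dots=\mathbf u_m=\mathbf 0$. By decodability, $\mathbf u_1,\dots,\mathbf u_n$ vanish on the kernel of this map. Hence

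$$(n-m)b=F(n|m)-F(n|n),\qquad F(m|0)\le mTL.$$

For $B<m<n$, let $\mathcal U_t$ be the subspace on which $\mathbf u_1,\dots,\mathbf u_m$ and $\bar{\mathbf Y}_{[n],1:t-1}$ vanish. It is determined by $\mathbf H_{0:t-1}$. Applying Lemma 5 conditionally on this history gives

$$F(n|m)=\sum_{t=1}^T\mathbb E\dim\bar{\mathbf Y}_{[n],t}(\mathcal U_t)\le\frac n{m-B}\sum_{t=1}^T\mathbb E\dim\bar{\mathbf Y}_{[m],t}(\mathcal U_t)\le\frac n{m-B}F(m|m).$$

The last step enlarges $\mathcal U_t$ by dropping the constraints from the past signals of users $m+1,\dots,n$. Lemma 4 now applies with $d=b/(TL)$ and $f_m=F(m|m)/(TL)$. ■

**Corollary 3.** The following hold uniformly in $L$.

i) If $N=K=CM$, then $(\frac12-o(1))\ln C\le K/D_{\rm lin}\le\ln C+3$ as $C\to\infty$.

ii) For each $\delta>0$ there is $\epsilon>0$ such that $D_{\rm lin}\ge\delta K$ implies $C\ge\epsilon(K/M)^2$.

*Proof:* We have $B\le3\sqrt{MN}\le3M\sqrt C$, so $K/B\ge K/(3M\sqrt C)$. Both claims follow from Theorems 1 and 3 and $\Lambda(x)\sim\ln x$. ■

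**Remark 3.** Some dependence on $L$ or $N$ is unavoidable in (12). Take $M=1$, $L=m=m'$, and $N=2m^2$, and let AP $c$ send $u_c(\mathbf H_{\mathcal S}^c)^T$ with its own symbol $u_c$. Each received entry has the form $\sum_cu_c\mu(\mathbf H^c)$ for a quadratic monomial $\mu$, and $\bar{\mathbf Y}_{\mathcal S}$ is symmetric. Counting distinct monomials gives $\rho(\bar{\mathbf Y}_{\mathcal S})=m(m+1)/2$ and $\rho(\bar{\mathbf Y}_{\mathcal S'}|\bar{\mathbf Y}_{\mathcal S})=m^2$. An inequality of the form (12) then requires $B\ge m(m-1)/(3m+1)$. This example limits the method, but it does not show that Theorem 3 is tight.

Table I summarizes the results for an equally divided array.

**TABLE I. Loss factor $K/\mathrm{DoF}$ for $N=K=CM$ as $C\to\infty$**

| CSI | Schemes | Slot length | Loss factor |
|---|---|---|---|
| Delayed only, $\alpha=0$ [2] | All codes | $L=1$ | $(1+o(1))\ln K$ |
| Semi-online | Precoding, interference as noise | Any | At least $C/2$ |
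| Semi-online | All codes | $L\le M$ | $(1+o(1))\ln C$ |
| Semi-online | Linear codes | Any | Between $(\frac12-o(1))\ln C$ and $\ln C+3$ |

## VII. Conclusions

For Rayleigh fading with fixed correlation and $L\le M$, we have shown that semi-online cooperation has $(1+o(1))K/\ln(K/M)$ DoF over all codes as $K/M\to\infty$. One AP with timely CSI suffices to attain this value. For linear codes on an equally divided array, a logarithmic loss persists at every slot length.

These are high-power limits. The scheme needs very long blocks and global CSI at the users, so it is not a practical replacement for SOPIP. Three questions remain open: the $\ln\ln(K/M)$ gap in Corollary 1, the factor of two in Corollary 3, and the DoF of nonlinear codes when $L$ is comparable to $K$ or larger.

## Appendix A: Proof of Lemma 1

We suppress the slot index. Let $h_{k,a}$ be the current channel from antenna $a\in[M]$ to user $k$. For each set $\mathcal A$ of $j$ users, let $\mathcal M_{\mathcal A}(r)$ be the set of $r^\omega$ monomials in $\{h_{l,a}:l\notin\mathcal A,\ a\in[M]\}$ with all exponents below $r$. Label the symbols of $\mathcal A$ as $s_{\mathcal A,a,\mu}$, with $a\in[M]$ and $\mu\in\mathcal M_{\mathcal A}(r)$. Antenna $a$ sends

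$$\sum_{\mathcal A}g_{\mathcal A}\sum_{\mu\in\mathcal M_{\mathcal A}(r)}s_{\mathcal A,a,\mu}\,\mu,$$

where the $g_{\mathcal A}$ are slot-dependent constants chosen below.

User $k$ receives a linear combination of the monomials $g_{\mathcal A}h_{k,a}\mu$. For $k\in\mathcal A$, these monomials are distinct, and their coefficients are the requested symbols. For $k\notin\mathcal A$, they belong to $g_{\mathcal A}\mathcal M_{\mathcal A}(r+1)$. The received signal is therefore a combination of $T_r$ distinct monomials, with coefficients that are the same in all slots.

Distinct monomials are linearly independent functions. The $T_r\times T_r$ matrix of their values in $T_r$ slots thus has a determinant that is a nonzero polynomial in the $g$ and $h$ variables. Fix the $g$ variables so that the product of these $K$ determinants remains a nonzero polynomial in $h$. The channels have a joint density, so every user can almost surely solve for all its coefficients. ■

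## Appendix B: Proof of Lemma 2

Put $\mathbf E=\mathbf H_{\mathcal S}\mathbf V$. The matrix $\sum_{l<c}\mathbf H_{\mathcal S}^l\mathbf V^l$ has $L$ columns and depends only on $\mathbf H^1,\dots,\mathbf H^{c-1}$. As a function of these channels, choose $\mathbf Q_c\in\mathbb C^{(m-L)\times m}$ with orthonormal rows that annihilates this matrix. Define

$$\boldsymbol\Gamma_c=\mathbf Q_c\mathbf H_{\mathcal S}^c,\qquad\Delta=\prod_{c=1}^C\det(\boldsymbol\Gamma_c^H\boldsymbol\Gamma_c).$$

Since $\|\boldsymbol\Gamma_c\|^2\le\gamma$, we have $\Delta\le\gamma^N$.

We first bound the negative moment. Given $\mathbf H^1,\dots,\mathbf H^{c-1}$, the entries of $\boldsymbol\Gamma_c$ are independent Gaussians of variance $\sigma^2$. Its Gram determinant is the product of the squared norms of its Gram–Schmidt residuals. Given the preceding columns, each residual $\mathbf r$ is Gaussian with covariance $\sigma^2\mathbf I$ in a space of dimension at least $q=m-L-M+1\ge1$. Hence $\Delta>0$ almost surely. Projecting onto $q$ dimensions and bounding the density gives, for any mean,

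$$\mathbb E\|\mathbf r\|^{-2\kappa}\le1+(\pi\sigma^2)^{-q}\int_{\mathbf z\in\mathbb C^q,\ \|\mathbf z\|\le1}\|\mathbf z\|^{-2\kappa}d\mathbf z.$$

The integral is finite because $\kappa<q$. Conditioning successively on the $N$ residuals gives $\mathbb E\,\Delta^{-\kappa}\le\beta_1$.

We now prove (5). For $0\le c\le C$, let

$$\boldsymbol\Sigma_c=\mathbf I+\mathbf E^H\mathbf E+\sum_{l>c}(\mathbf V^l)^H\mathbf V^l.$$

By the choice of $\mathbf Q_c$,

$$\boldsymbol\Gamma_c\mathbf V^c=\mathbf Q_c\Big(\mathbf E-\sum_{l>c}\mathbf H_{\mathcal S}^l\mathbf V^l\Big).$$

The Cauchy–Schwarz inequality gives $\|\boldsymbol\Gamma_c\mathbf V^c\mathbf w\|^2\le\gamma\,\mathbf w^H\boldsymbol\Sigma_c\mathbf w$ for all $\mathbf w\in\mathbb C^L$. Thus $\|\boldsymbol\Gamma_c\mathbf V^c\boldsymbol\Sigma_c^{-1/2}\|^2\le\gamma$. Since $\boldsymbol\Gamma_c$ has full column rank, applying its pseudoinverse yields

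$$\mathbf V^c\boldsymbol\Sigma_c^{-1}(\mathbf V^c)^H\preceq\gamma(\boldsymbol\Gamma_c^H\boldsymbol\Gamma_c)^{-1}.$$

Consequently,

$$\frac{\det\boldsymbol\Sigma_{c-1}}{\det\boldsymbol\Sigma_c}=\det\big(\mathbf I+\mathbf V^c\boldsymbol\Sigma_c^{-1}(\mathbf V^c)^H\big)\le\frac{\det(\boldsymbol\Gamma_c^H\boldsymbol\Gamma_c+\gamma\mathbf I)}{\det(\boldsymbol\Gamma_c^H\boldsymbol\Gamma_c)}\le\frac{(2\gamma)^{N^c}}{\det(\boldsymbol\Gamma_c^H\boldsymbol\Gamma_c)}.$$

Multiply over $c$, and use $\boldsymbol\Sigma_0\succeq\mathbf I+\mathbf V^H\mathbf V$ and $\boldsymbol\Sigma_C=\mathbf I+\mathbf E^H\mathbf E$. ■

## Appendix C: Proof of Lemma 3

Write $I_0=I(U;\mathbf Y_{\mathcal S}|\mathbf H)$. Implied constants in this proof depend only on the dimensions and $\sigma$.

*Step 1: A second input.* Draw $U'$ from the conditional law of $U$ given $(\mathbf Y_{\mathcal S},\mathbf H)$, conditionally independently of $(U,\mathbf Z)$. Then $(U',\mathbf Y_{\mathcal S},\mathbf H)$ and $(U,\mathbf Y_{\mathcal S},\mathbf H)$ have the same law. Independence of $U$ and $\mathbf H$, followed by data processing, gives

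$$I(U,U';\mathbf H)=I(U';\mathbf H|U)\le I(U';\mathbf H,U)\le I(U';\mathbf H,\mathbf Y_{\mathcal S})=I_0. \tag{13}$$

Let $\mathbf X'$ be the input generated by $(U',\mathbf H)$, and put $\mathbf V=\mathbf X-\mathbf X'$. Both $\mathbf Y_{\mathcal S}-\mathbf H_{\mathcal S}\mathbf X$ and $\mathbf Y_{\mathcal S}-\mathbf H_{\mathcal S}\mathbf X'$ have the law of the noise. Hence $\mathbb E\|\mathbf H_{\mathcal S}\mathbf V\|_F^2\le4mL$, and Jensen's inequality gives

$$\mathbb E\ln\det(\mathbf I+\mathbf V^H\mathbf H_{\mathcal S}^H\mathbf H_{\mathcal S}\mathbf V)\le L\ln(1+4m). \tag{14}$$

*Step 2: The size of the difference.* For each fixed pair $(u,u')$, the block $\mathbf V^c$ is a function of $\mathbf H^c$. Lemma 2 supplies a function $\Delta(u,u',\mathbf H)$. There are finitely many pairs, so (5) holds almost surely for all of them at once.

Take $\kappa=m-B$. Under the product of the laws of $(U,U')$ and $\mathbf H$, the mean of $\Delta^{-\kappa}$ is at most $\beta_1$. We use the Donsker–Varadhan inequality $\mathbb E_{\mathsf P}\,g\le D_{\rm KL}(\mathsf P\|\mathsf Q)+\ln\mathbb E_{\mathsf Q}\,e^g$, with $\mathsf P$ the joint law, $\mathsf Q$ the product law, and $g=-\kappa\ln\Delta$. The negative part of $g$ is integrable because $\Delta\le\gamma^N$. By (13),

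$$\kappa\,\mathbb E\ln(1/\Delta)\le I_0+\ln\beta_1.$$

Combining this with (5) and (14), we obtain

$$\mathbb E\ln\det(\mathbf I+\mathbf V^H\mathbf V)\le\frac{I_0}{m-B}+O(1+\mathbb E\ln\gamma). \tag{15}$$

*Step 3: The entropy at the other users.* Put $\boldsymbol\Xi=\mathbf Y_{\mathcal S'}-\mathbf H_{\mathcal S'}\mathbf X'=\mathbf H_{\mathcal S'}\mathbf V+\mathbf Z_{\mathcal S'}$. By the construction of $U'$,

$$h(\mathbf Y_{\mathcal S'}|\mathbf Y_{\mathcal S},\mathbf H)=h(\mathbf Y_{\mathcal S'}|\mathbf Y_{\mathcal S},\mathbf H,U')\le h(\boldsymbol\Xi). \tag{16}$$

Let $\nu=m'+B$. The function $\det(\mathbf I+\boldsymbol\Xi\boldsymbol\Xi^H)^{-\nu}$ is integrable on $\mathbb C^{m'\times L}$. Indeed, for $\mathbf A\succ\mathbf 0$ and $p>m'$,

$$\int_{\mathbb C^{m'}}\det(\mathbf A+\boldsymbol\xi\boldsymbol\xi^H)^{-p}d\boldsymbol\xi=(\det\mathbf A)^{1-p}\int_{\mathbb C^{m'}}(1+\|\boldsymbol\xi\|^2)^{-p}d\boldsymbol\xi<\infty.$$

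Integrating out one column thus lowers the exponent by one, and $\nu-L+1>m'$. Normalize this function to a probability density. Nonnegativity of relative entropy then gives

$$h(\boldsymbol\Xi)\le\nu\,\mathbb E\ln\det(\mathbf I+\boldsymbol\Xi^H\boldsymbol\Xi)+O(1).$$

Since $\mathbf I+\boldsymbol\Xi^H\boldsymbol\Xi\preceq2(\gamma+\|\mathbf Z\|^2)(\mathbf I+\mathbf V^H\mathbf V)$, inequality (15) yields

$$h(\boldsymbol\Xi)\le\frac{m'+B}{m-B}I_0+O(1+\mathbb E\ln\gamma).$$

Substitute this in (16) and subtract $h(\mathbf Z_{\mathcal S'})$ to obtain (6). ■

## Appendix D: Proof of Lemma 4

Put $x=K/B$ and $J=\lfloor\sqrt x\rfloor$. For $2\le j\le J$, let $\psi_j=f_{Bj^2}/(Bj(j-1))$. For $j<J$, apply (8) with $m=Bj^2$ and $n=B(j+1)^2$. Then $n/(m-B)=(j+1)/(j-1)$. Dividing by $Bj(j+1)$ gives

$$\psi_j-\psi_{j+1}\ge\Big(\frac1j+\frac1{j+1}\Big)d\ge2d\ln\frac{j+1}j,$$

where the last step uses convexity of $1/y$. By (7), $\psi_i\le\frac i{i-1}(1-d)$. Summing from $j=i$ to $J-1$ and using $\psi_J\ge0$, we get

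$$\frac1d\ge1+2\Big(1-\frac1i\Big)\ln\frac Ji,\qquad 2\le i\le J.$$

Choose $i=\lceil\ln x\rceil$. If $i\le J$, then $(2/i)\ln(J/i)\le1$, so $1/d\ge2\ln(J/i)$. If $i>J$, this last inequality is trivial. For $x\ge8$, we have $J\ge\frac23\sqrt x$ and $i\le\frac32\ln x$. Therefore

$$1/d\ge\ln x-2\ln\ln x-4\ln(3/2)\ge\Lambda(x).\qquad■$$

## Appendix E: Proof of Lemma 5

Put $s=\lceil\sqrt{N/M}\rceil$ and $\theta=\rho(\bar{\mathbf Y}_{\mathcal S})/(m-B)$. Note that $sM\le B$ and $1+N/s\le B$.

*Step 1: Combinations of a few APs.* We claim that every fixed $\mathbf w\in\mathbb C^N$ supported on at most $s$ APs satisfies

$$\rho(\mathbf w^T\mathbf X|\bar{\mathbf Y}_{\mathcal S})\le\theta. \tag{17}$$

Assume $\mathbf w\ne\mathbf 0$. Let $\mathcal J$ contain all antennas of these APs, and put $q=|\mathcal J|\le B$. Write $\bar{\mathbf Y}_{\mathcal S}=\mathbf G\mathbf X_{\mathcal J}+\mathbf R$, where $\mathbf G$ consists of the columns $\mathcal J$ of $\mathbf H_{\mathcal S}$. The map $\mathbf R$ depends only on the other APs, so it is independent of $\mathbf G$.

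Let $\mathbf a_1,\dots,\mathbf a_m$ be independent standard Gaussian vectors in $\mathbb C^m$, independent of $\mathbf H$. Define $\varphi(k)=\rho(\mathbf a_1^T\mathbf R,\dots,\mathbf a_k^T\mathbf R)$. We have $\varphi(0)=0$. The increments of $\varphi$ are nonincreasing, because the vectors are exchangeable and restricting a map cannot increase its rank.

Consider the subspaces

$$\mathcal V_0=\{\mathbf a:\mathbf a^T\mathbf G=\mathbf 0\},\qquad\mathcal V_1=\{\mathbf a:\mathbf a^T\mathbf G\in\mathbb C\,\mathbf w_{\mathcal J}^T\}.$$

Their dimensions are almost surely $m-q$ and $m-q+1$. Each has a unitarily invariant law and is independent of $\mathbf R$. Let $\Phi_i$ be the combined map $(\mathbf a^T\mathbf R)_{\mathbf a\in\mathcal V_i}$. Then $\rho(\Phi_i)=\varphi(m-q+i)$.

For $\mathbf a\in\mathcal V_0$, we have $\mathbf a^T\mathbf R=\mathbf a^T\bar{\mathbf Y}_{\mathcal S}$, so $\ker\bar{\mathbf Y}_{\mathcal S}\subseteq\ker\Phi_0$. If $\mathbf a^T\mathbf G=\mathbf w_{\mathcal J}^T$, then $\mathbf w^T\mathbf X=-\mathbf a^T\mathbf R$ on $\ker\bar{\mathbf Y}_{\mathcal S}$. Thus

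$$\rho(\mathbf w^T\mathbf X|\bar{\mathbf Y}_{\mathcal S})\le\rho(\Phi_1|\Phi_0)=\varphi(m-q+1)-\varphi(m-q)\le\frac{\varphi(m-q)}{m-q}\le\frac{\rho(\bar{\mathbf Y}_{\mathcal S})}{m-q}\le\theta.$$

*Step 2: All antennas.* Let $\mathcal K=\ker\bar{\mathbf Y}_{\mathcal S}$, and let $x_a:\mathcal K\to\mathbb C^L$ be the signal of antenna $a$. Draw uniform antennas $a_1,\dots,a_s$ and standard Gaussian scalars $\xi_1,\dots,\xi_s$, independently of each other and of $\mathbf H$. Put

$$\Psi_k=\sum_{i\le k}\xi_ix_{a_i},\qquad\eta_k=\rho(\Psi_k).$$

Then $\eta_0=0$, and (17) gives $\eta_k\le\theta$ for $k\le s$.

Let $\bar x_{a,k}:\ker\Psi_k\to\mathbb C^L/\operatorname{im}\Psi_k$ be the map induced by $x_a$. For all but finitely many $\xi$,

$$\operatorname{rank}(\Psi_k+\xi x_a)\ge\operatorname{rank}\Psi_k+\operatorname{rank}\bar x_{a,k}. \tag{18}$$

To see this, choose bases in which $\Psi_k=\operatorname{diag}(\mathbf I,\mathbf 0)$. The lower right block of $x_a$ represents $\bar x_{a,k}$. Choose a nonsingular submatrix $\mathbf D$ of this block of size $p=\operatorname{rank}\bar x_{a,k}$. The minor of $\Psi_k+\xi x_a$ on the rows and columns of $\mathbf I$ and $\mathbf D$ is the nonzero polynomial $\xi^p(\det\mathbf D+O(\xi))$.

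By (18), $\eta_{k+1}-\eta_k\ge\frac1N\sum_a\rho(\bar x_{a,k})$. The $s$ increments sum to at most $\theta$, so some $k<s$ satisfies

$$\sum_{a=1}^N\rho(\bar x_{a,k})\le N\theta/s.$$

For this $k$, let $\mathcal K'=\bigcap_a\ker\bar x_{a,k}$. Its expected codimension in $\mathcal K$ is at most $\theta+N\theta/s$. On $\mathcal K'$, every antenna signal lies in $\operatorname{im}\Psi_k$, and so does every row of $\bar{\mathbf Y}_{\mathcal S'}$. The expected rank of $\bar{\mathbf Y}_{\mathcal S'}$ on $\mathcal K'$ is therefore at most $m'\theta$. Adding the two bounds gives

$$\rho(\bar{\mathbf Y}_{\mathcal S'}|\bar{\mathbf Y}_{\mathcal S})\le(m'+1+N/s)\theta\le(m'+B)\theta.\qquad■$$
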